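# A Short Proof of the Convergence Rate of Locally Private Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Zhang, Cai and Yang introduced the locally differentially private decision tree (LPDT), whose partition is grown on public data, and stated that its excess risk is of order $(\log n/(n\varepsilon^2))^{\frac{\alpha}{\alpha+d}\wedge\frac13}$. We give a short proof of this rate from one orthogonal decomposition and two Chernoff arguments, with no VC theory or covering numbers. The statement needs a correction, because as printed it fails for a uniform distribution on a subcube. One argument proves two corrected versions. The first keeps the algorithm and the public sample size, assumes a public density bounded below, and removes the cap $1/3$. The second assumes nothing about densities and amends the pruning step. It keeps the stated public sample size when $2\alpha<d$, in particular for all $d\ge3$. When $2\alpha\ge d$ it uses a larger public sample, which we show to be necessary.

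## 1 Introduction

Under local differential privacy (LDP), every record is randomized before the analyst sees it [2]. This is costly for partition-based regression, since the noise in a cell does not shrink with the probability of the cell. Berrett, Györfi and Walk [1] and Györfi and Kroll [4] work with a fixed histogram and truncate or regularize the estimated cell probabilities.

Ma, Zhang, Cai and Yang [8] instead grow a tree on a public sample and require each leaf to hold a minimum number of public points. Their main result, Theorem 3.4 of [8], is a high-probability convergence rate for this estimator. Its proof separates privacy, sampling and approximation errors. It expands two differences of ratios and controls the pieces through covering numbers for the class of all rectangles. Later work treats classification [7] and public features [6]. The basic estimators there grow the tree to a prescribed depth, so their guarantees do not cover the minimum leaf size rule. We know of no other proof of the theorem of [8].

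The theorem cannot be proved verbatim, because its pruning rule can stop the tree at the root. We therefore correct the statement while simplifying its proof. Our contributions are as follows.

(i) We bound the privacy and sampling errors together, by one centered sum per cell.

(ii) We control the masses of all leaves by one binomial bound applied to unions of boxes. This works even when the minimum leaf size is much smaller than $\log n$, as the hypotheses of [8] allow.

(iii) We deduce the rate both for the original algorithm and for an amended one, and give examples showing why the statement must change.

The proof uses no result of [8] or of the other references.

## 2 Methodology

Section 2.1 fixes notation. Sections 2.2 and 2.3 recall the mechanism and the partition of [8], and Section 2.3 also describes our amendment.

### 2.1 Preliminaries

**Notations.** The private sample $(X_i,Y_i)_{i\le n}$ is i.i.d. from a distribution $\mathrm P$ on $[0,1]^d\times[-M,M]$. An independent public sample of size $n_q$ is i.i.d. from $\mathrm Q$. For $A\subset[0,1]^d$, we write $\mathrm P(A)$ and $\mathrm Q(A)$ for its marginal probabilities and $|A|$ for its volume. The marginal densities, when needed, are $p$ and $q$. Let $f^*(x)=\mathbb E[Y\mid X=x]$. The excess least squares risk of $f$ is
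$$\mathcal R_{L,\mathrm P}(f)-\mathcal R^*_{L,\mathrm P}=\|f-f^*\|_{\mathrm P}^2:=\int(f-f^*)^2\,d\mathrm P .$$

The privacy budget $\varepsilon>0$ is fixed. Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the threshold in "for large $n$", depend only on $d,\alpha,M,\varepsilon$ and the constants in the hypotheses.

### 2.2 Privacy mechanism for a partition

Let $\pi$ be a finite partition of $[0,1]^d$ into *cells*, and put $\delta=1/(1+e^{\varepsilon/4})$. For each cell $C$, holder $i$ flips the bit $\mathbf 1\{X_i\in C\}$ with probability $\delta$, subtracts $\delta$, and reports the result $\tilde U_i^C$. The holder also reports $\tilde Y_i=Y_i+4M\xi_i/\varepsilon$, where $\xi_i$ has density $e^{-|x|}/2$. All randomizations are independent. Thus $|\tilde U_i^C|\le1$ and
$$\mathbb E[\tilde U_i^C\mid X_i,Y_i,\xi_i]=\beta\,\mathbf 1\{X_i\in C\},\qquad \beta:=1-2\delta>0. \tag{1}$$

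Changing a record changes at most two bits, at a privacy cost of $\varepsilon/4$ each, and the label, at a cost of $\varepsilon/2$. The mechanism is therefore $\varepsilon$-LDP for any partition built from public data.

For $x\in C$, the estimator and its population version are
$$f_\pi^{\mathrm{DP}}(x)=\frac{\sum_{i}\tilde Y_i\tilde U_i^C}{\sum_{i}\tilde U_i^C},\qquad \overline f_\pi(x)=\mathbb E[Y\mid X\in C].$$
Either is set to $0$ where it is undefined.

### 2.3 Max-edge partition and pruning

Fix a depth $s$ and a minimum leaf size $n_l\in(0,n_q]$, and write $K=2^s$. A *box* is a set obtained from $[0,1]^d$ by bisecting a longest edge and keeping one half, at most $s$ times in succession.

A box of depth $j$ has volume $2^{-j}$, and each of its edges has length $2^{-\lfloor j/d\rfloor}$ or half of that. So depth $j$ offers at most $2^d$ shapes, each in $2^j$ positions. Hence
$$\#\{\text{boxes}\}\le J:=2^{d+1}K,\qquad \operatorname{diam}(B)\le2\sqrt d\,|B|^{1/d}. \tag{2}$$
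A family of disjoint boxes has at most $K$ members.

Call a box *heavy* if it contains at least $n_l$ public points, and *light* otherwise. The tree starts from $[0,1]^d$, and each node of depth less than $s$ proposes a bisection of one of its longest edges. In [8] the edge is chosen by variance reduction; any choice based on the public data will do. A node whose proposal is rejected is an *early leaf*. We consider two acceptance rules.

- **Original rule** [8, Section 2.3]. Accept if both halves are heavy. The cells of $\pi$ are the leaves, all of which are heavy.
- **Amended rule.** Accept if at least one half is heavy. When the tree is finished, attach each light leaf to a heavy leaf contained in its parent. A cell of $\pi$ is a heavy leaf together with the leaves attached to it.

Attachment is always possible: every internal node has a heavy child, so following heavy children leads to a heavy leaf. Under either rule, **each cell contains exactly one heavy leaf**.

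The pseudocode in the appendix of [8] can also be read as stopping only when both halves are small. Without attachment, that reading allows leaves with no public points, which the proof in [8] excludes. We follow Section 2.3 of [8], which is the rule invoked by their Algorithm 1.

## 3 Theoretical results

Section 3.1 states the convergence rate. Section 3.2 explains the corrections, and Section 3.3 compares the proof with earlier work.

### 3.1 Convergence rate

**Assumption 3.1.** For some $\alpha\in(0,1]$ and $c_L>0$, we have $|f^*(x)-f^*(x')|\le c_L\|x-x'\|_2^\alpha$ for all $x,x'$.

**Assumption 3.2.** For some $\tau>1$, almost surely every leaf $A$ satisfies $\tau^{-1}\mathrm Q(A)\le\mathrm P(A)\le\tau\mathrm Q(A)$.

Under the amended rule, Assumption 3.2 refers to the leaves of the amended tree before attachment. It holds for both rules if $p/q$ is bounded above and away from zero.

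These two assumptions and a bound $p\le\overline c$ are the distributional hypotheses of [8]. Put $\rho=\log n/(n\varepsilon^2)$. Theorem 3.4 of [8] asserts that, for $n_q\gtrsim n^{d/(2\alpha+2d)}$, a suitable $s\asymp\log(n\varepsilon^2)$ and $n_l\asymp n_q/2^s$, the original rule gives
$$\mathcal R_{L,\mathrm P}(f_\pi^{\mathrm{DP}})-\mathcal R^*_{L,\mathrm P}\lesssim\rho^{\frac{\alpha}{\alpha+d}\wedge\frac13} \tag{3}$$
with probability at least $1-2/n_q^2-5/n^2$. We prove the following corrected form, in which $\gamma=2\alpha/d$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, let $n_q\gtrsim n^{d/(2\alpha+2d)}$, and take $n_l\asymp n_q/2^s$ and $2^s\asymp\rho^{-1/(2+\theta)}$ with $\theta$ as below. For large $n$, each of the following bounds holds with probability at least $1-3/n^2$.*

*(a) Use the original rule with $\theta=\gamma$. If $p\le\overline c$ and $q\ge\underline c>0$, then*
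$$\mathcal R_{L,\mathrm P}(f_\pi^{\mathrm{DP}})-\mathcal R^*_{L,\mathrm P}\lesssim\rho^{\frac{\alpha}{\alpha+d}} .$$

*(b) Use the amended rule with $\theta=\gamma\wedge1$. If $2\alpha\ge d$, suppose also that $n_q\gtrsim n^{1/3}\log^{2/3}n$. Then (3) holds, with no condition on densities.*

*Part (b) also holds for the original rule if there is a constant $\kappa$ such that $\mathrm P(A)\le\kappa\mathrm Q(A')$ for every early leaf $A$ and both of its proposed halves $A'$.*

The depth in (b) is the one chosen in the proof in [8]. The exponent in (a) is the minimax exponent [4]. The case $2\alpha\ge d$ occurs only for $d=1$, $\alpha\ge1/2$ and for $d=2$, $\alpha=1$.

### 3.2 Necessity of the corrections

Both examples below satisfy all the distributional hypotheses of [8], for every $\alpha$ and $d$.

**Theorem 3.4.** *Let $\mathrm P=\mathrm Q$, let $Y$ be the first coordinate of $X$, and let $B=[0,1/2)^d$. The following hold for all $s$ and all $n_l>0$.*

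*(a) If $X$ is uniform on $B$, the original rule has excess risk at least $1/48$ almost surely.*

*(b) Let $X$ be uniform on $B$ with probability $w=(\log n_q)/n_q$, and uniform on its complement otherwise. Under either rule, the excess risk is at least $w/48$ with probability at least $(1-w)^{n_q}\sim1/n_q$.*

Part (a) refutes the printed theorem. The proof in [8] breaks at its display (36), which treats every leaf, including an early one, as having volume $2^{-s}$.

In part (b), for large $n_q\le n$, the probability exceeds the permitted $2/n_q^2+5/n^2$. So (3) can hold with constants uniform in the distribution only if $(\log n_q)/n_q$ is at most of the order of its right-hand side. For $2\alpha\ge d$, this is exactly the extra condition in Theorem 3.3(b).

### 3.3 Comparison with earlier arguments

Three lemmas replace the twelve in Appendices B and C of [8]. We never introduce the non-private empirical tree, and we need no uniform bound over rectangles for either sample. We also avoid the condition $n\ge n_q\ge2^s\log^2n$, which is assumed in Lemma C.5 of [8] but does not follow from the hypotheses of the theorem there.

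The ingredients have precedents. The orthogonal decomposition is classical for partitioning estimates [3]. Conditioning on the sample that builds the tree is the device behind honest trees [10]. Chernoff and union bounds are used to compare empirical and true masses of tree cells by Scott and Nowak [9] and by Wager and Walther [11]. Union bounds over unions of cells appear in Lugosi and Nobel [5]. As in [8], the exponent $1/3$ comes from the fact that the volumes of the leaves sum to one.

## 4 Conclusion

The rate rests on two facts about the partition. No cell should have mass much below $2^{-s}$, and no early leaf should have mass much above $2^{-s}$. The minimum leaf size secures the first. The second needs either a condition on the distribution or the amended rule. Both then follow from the same binomial estimate.

## 5 Limitations

Theorem 3.3 is a corrected version of the theorem of [8], since the literal statement is false. We also claim no uniformity in $\varepsilon$. Lemma A.1 makes the dependence explicit, and its bound scales as $\varepsilon^{-4}$ for small $\varepsilon$. The proof in [8] likewise absorbs the factor $\beta$ into constants, in its displays (19) and (20).

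## References

[1] T. B. Berrett, L. Györfi and H. Walk. Strongly universally consistent nonparametric regression and classification with privatised data. *Electronic Journal of Statistics*, 15:2430–2453, 2021.

[2] J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521):182–201, 2018.

[3] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[4] L. Györfi and M. Kroll. On rate optimal private regression under local differential privacy. *Statistica Sinica*, 35:613–627, 2025.

[5] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24(2):687–706, 1996.

[6] Y. Ma, K. Jia and H. Yang. Locally private estimation with public features. In *AISTATS*, 2025. arXiv:2405.13481.

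[7] Y. Ma and H. Yang. Optimal locally private nonparametric classification with public data. *Journal of Machine Learning Research*, 25(167):1–62, 2024.

[8] Y. Ma, H. Zhang, Y. Cai and H. Yang. Decision tree for locally private estimation with public data. In *NeurIPS*, 2023.

[9] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52(4):1335–1353, 2006.

[10] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113(523):1228–1242, 2018.

[11] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

# Appendix

Appendix A states the error decomposition and the three lemmas. Appendix B contains all proofs.

## A Error analysis

The function $\overline f_\pi-f^*$ has $\mathrm P$-integral zero on each cell, and $f_\pi^{\mathrm{DP}}-\overline f_\pi$ is constant there. Therefore
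$$\mathcal R_{L,\mathrm P}(f_\pi^{\mathrm{DP}})-\mathcal R^*_{L,\mathrm P}=\underbrace{\|f_\pi^{\mathrm{DP}}-\overline f_\pi\|_{\mathrm P}^2}_{\textbf{Estimation error}}+\underbrace{\|\overline f_\pi-f^*\|_{\mathrm P}^2}_{\textbf{Approximation error}}. \tag{4}$$
The first two lemmas reduce these errors to sums of masses, and the third bounds those sums.

**Lemma A.1 (Estimation error).** *Let $n\ge2$, $\eta=8\sqrt{(\log n)/n}$ and $b=4M+8M/\varepsilon$. Let $\pi$ be a fixed partition with $\beta\mathrm P(C)\ge2\eta$ for every cell. With probability at least $1-2/n^2$,*
$$\|f_\pi^{\mathrm{DP}}-\overline f_\pi\|_{\mathrm P}^2\le\frac{4b^2\eta^2}{\beta^2}\sum_{C\in\pi}\frac1{\mathrm P(C)} .$$

**Lemma A.2 (Approximation error).** *Let Assumption 3.1 hold and use either rule. Suppose each early leaf $A$ has a light half $A'$ with $\mathrm P(A)\le\kappa\mathrm Q(A')$. Choose one for each early leaf, and let $\mathcal L$ be the resulting family of disjoint light boxes. Then*
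$$\|\overline f_\pi-f^*\|_{\mathrm P}^2\lesssim K^{-\gamma}+\sum_{B\in\mathcal L}\mathrm Q(B)|B|^\gamma .$$

**Lemma A.3 (Masses of boxes).** *Fix $r\ge1$. Suppose $K\ge n^{1/5}$, $n_l\asymp n_q/K$ and $a:=12/n_l\le1/(2r)$. With probability at least $1-1/n^2$, every family $\mathcal H$ of disjoint heavy boxes and every family $\mathcal L$ of disjoint light boxes satisfy*
$$\min_{B\in\mathcal H}\mathrm Q(B)\gtrsim K^{-1-a},\qquad\sum_{B\in\mathcal H}\frac1{\mathrm Q(B)}\lesssim K^2, \tag{5}$$
$$\max_{B\in\mathcal L}\mathrm Q(B)\lesssim K^{-1+a},\qquad\sum_{B\in\mathcal L}\mathrm Q(B)^r\lesssim K^{1-r}. \tag{6}$$

## B Proofs

### B.1 Proof of Theorem 3.3

We have $K\asymp\rho^{-1/(2+\theta)}$ with $0<\theta\le2$, so $K\ge n^{1/5}$ for large $n$. If $\theta=\gamma$, the hypothesis $n_q\gtrsim n^{1/(2+\gamma)}$ gives $n_l\gtrsim(\log n)^{1/(2+\gamma)}$. In part (b) with $\gamma\ge1$, the extra hypothesis gives $n_l\gtrsim\log n$. Thus $a=12/n_l\to0$ in all cases, and Lemma A.3 applies with any fixed $r$.

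Take $r=1+\gamma$ in (a). In (b), take $r=1/(1-\gamma)$ if $\gamma<1$, and $r=1$ otherwise. Condition on a public sample for which Assumption 3.2, (5) and (6) hold. The partition is now fixed, and the law of the private sample is unchanged.

*(i) Estimation error.* Each cell $C$ contains its own heavy leaf $H$, so $\mathrm P(C)\ge\mathrm Q(H)/\tau$. By (5),
$$\mathrm P(C)\gtrsim K^{-1-a}=n^{-1/(2+\theta)+o(1)}.$$
Since $1/(2+\theta)<1/2$, we get $\beta\mathrm P(C)\ge2\eta$ for large $n$. Lemma A.1 and (5) now give, with conditional probability at least $1-2/n^2$,
$$\|f_\pi^{\mathrm{DP}}-\overline f_\pi\|_{\mathrm P}^2\lesssim\rho K^2\asymp K^{-\theta}.$$

*(ii) Approximation error.* We first check the hypothesis of Lemma A.2 at an early leaf $A$.

- Under the original rule, some proposed half $A'$ is light. In (a), $\mathrm P(A)\le2\overline c\,|A'|\le(2\overline c/\underline c)\,\mathrm Q(A')$. In the last assertion of the theorem, the required inequality is assumed.
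- Under the amended rule, both proposed halves are light. The half $A'$ of larger $\mathrm Q$-mass satisfies $\mathrm P(A)\le\tau\mathrm Q(A)\le2\tau\mathrm Q(A')$.

It remains to bound $T=\sum_{B\in\mathcal L}\mathrm Q(B)|B|^\gamma$. We use (6) and $\sum_{B\in\mathcal L}|B|\le1$.

- In (a), $|B|\le\mathrm Q(B)/\underline c$, so $T\lesssim\sum\mathrm Q(B)^{1+\gamma}\lesssim K^{-\gamma}$.
- In (b) with $\gamma<1$, Hölder's inequality gives $T\le\big(\sum\mathrm Q(B)^r\big)^{1-\gamma}\big(\sum|B|\big)^\gamma\lesssim K^{-\gamma}$.
- In (b) with $\gamma\ge1$, $T\le\max\mathrm Q(B)\lesssim K^{-1+a}\lesssim K^{-1}$, because $a\lesssim1/\log n$.

Both terms in (4) are therefore $\lesssim K^{-\theta}\asymp\rho^{\theta/(2+\theta)}$. The exponent is $\alpha/(\alpha+d)$ for $\theta=\gamma$, and $\frac{\alpha}{\alpha+d}\wedge\frac13$ for $\theta=\gamma\wedge1$. The total failure probability is at most $3/n^2$. ∎

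### B.2 Proof of Theorem 3.4

In both examples, $f^*(X)$ is uniform on $[0,1/2)$ given $X\in B$, with variance $1/48$. So any function that is constant on $B$ has excess risk at least $\mathrm P(B)/48$.

(a) Every bisection of the root has a half that is disjoint from $B$. That half almost surely contains no public point. The root is therefore not split, and the estimator is constant.

(b) With probability $(1-w)^{n_q}$, no public point lies in $B$. The first $d$ bisections on any path cut each coordinate once. Hence $B$ lies in a single leaf unless $B$ is itself a node that gets split. Neither rule splits a node without public points, so the estimator is constant on $B$. ∎

### B.3 Proofs of results in Section A

**Proof of Lemma A.1.** Fix a cell $C$, let $y_C=\mathbb E[Y\mid X\in C]$, and define
$$V_i=(\tilde Y_i-y_C)\,\tilde U_i^C/b,\qquad W_i=\tilde U_i^C-\beta\mathrm P(C).$$
Both have mean zero by (1). Writing $\overline V$ and $\overline W$ for their averages over $i$, we have on $C$, whenever the denominator is nonzero,
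$$f_\pi^{\mathrm{DP}}-\overline f_\pi=\frac{b\,\overline V}{\beta\mathrm P(C)+\overline W}. \tag{7}$$

The choice of $b$ gives $|V_i|\le(1+|\xi_i|)/2$. Also $|W_i|\le1$, since $\tilde U_i^C$ takes two values at distance one. As $\mathbb Ee^{|\xi_i|/2}=2$, each $Z\in\{V_i,W_i\}$ satisfies $\mathbb Ee^{|Z|}\le4$. For $|\lambda|\le1$, the exponential series then gives
$$\mathbb Ee^{\lambda Z}\le1+\lambda^2\,\mathbb Ee^{|Z|}\le e^{4\lambda^2}.$$
Markov's inequality with $\lambda=\pm\eta/8$ yields $\mathbb P(|\overline Z|>\eta)\le2e^{-n\eta^2/16}=2n^{-4}$.

There are at most $1/(2\eta)\le n$ cells. So, with probability at least $1-4n^{-3}\ge1-2n^{-2}$, we have $|\overline V|,|\overline W|\le\eta$ in every cell. Then (7) is at most $2b\eta/(\beta\mathrm P(C))$ in absolute value. Square, multiply by $\mathrm P(C)$ and sum over the cells. ∎

**Proof of Lemma A.2.** In each cell $C$, choose a point $x_C$ of its heavy leaf. Let $x$ belong to a leaf $A\subset C$. Then $x$ and $x_C$ both lie in $A$, or both lie in the parent of $A$. By (2) and Assumption 3.1, $|f^*(x)-f^*(x_C)|^2\lesssim|A|^\gamma$. The mean over $C$ approximates $f^*$ in $L^2(\mathrm P)$ at least as well as the constant $f^*(x_C)$, so
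$$\|\overline f_\pi-f^*\|_{\mathrm P}^2\lesssim\sum_{A\text{ leaf}}\mathrm P(A)|A|^\gamma .$$
Leaves of depth $s$ contribute at most $K^{-\gamma}$ in total. An early leaf contributes at most $2^\gamma\kappa\,\mathrm Q(A')|A'|^\gamma$. ∎

**Proof of Lemma A.3.** Fix $k\ge1$ disjoint boxes, and put $m=kn_l$ and $t=(eJ/k)^a\ge1$. Let $N$ be the number of public points in their union, and let $\mu=\mathbb EN$. Since $N$ is binomial, $\mathbb Ez^N\le e^{(z-1)\mu}$ for all $z>0$. Markov's inequality with $z=et$ and with $z=1/2$ gives
$$\begin{aligned}
\mathbb P(N\ge m)&\le(et)^{-m}e^{et\mu}\le t^{-m}&&\text{if }\mu\le m/(et),\\
\mathbb P(N\le m)&\le2^me^{-\mu/2}\le e^{(1-t)m}\le t^{-m}&&\text{if }\mu\ge2tm.
\end{aligned}$$

Call the family *bad* if all its boxes are heavy and $\mu\le m/(et)$, or if all are light and $\mu\ge2tm$. The two ranges of $\mu$ are disjoint, so the family is bad with probability at most $t^{-m}=(eJ/k)^{-12k}$. By (2), there are at most $\binom Jk\le(eJ/k)^k$ families of size $k$. Moreover $(eJ/k)^k\ge J$, since this expression increases in $k\in[1,J]$. The probability that some family is bad is thus at most
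$$\sum_{k=1}^K(eJ/k)^{-11k}\le KJ^{-11}\le K^{-10}\le n^{-2}.$$

Suppose no family is bad. The average $\mathrm Q$-mass of the boxes in a family is $(\mu/m)(n_l/n_q)\asymp\mu/(mK)$, and $t\asymp(K/k)^a$ because $a\le1$. Apply this to the $k$ members of $\mathcal H$ of smallest mass, and to the $k$ members of $\mathcal L$ of largest mass. We obtain
$$k\text{-th smallest mass in }\mathcal H\ \gtrsim\ \frac1K\Big(\frac kK\Big)^{a},\qquad k\text{-th largest mass in }\mathcal L\ \lesssim\ \frac1K\Big(\frac Kk\Big)^{a}.$$
Taking $k=1$ gives the first bounds in (5) and (6). The second bounds follow by summing over $k$, since $a\le ar\le1/2$ and $\sum_{k\le K}(K/k)^{1/2}\le2K$. ∎
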